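# How Many Strikes Does a Pairwise Parlay Market Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

ParlayMarket quotes every parlay from a pairwise (Ising or Potts) belief state, while its events settle on correlated Gaussian scores. Thresholded Gaussians are generally not pairwise, so some error survives any amount of learning. We ask how far an exchange can reduce this error by listing more strikes, and where it should place them.

Cut each of $M$ scores into $K$ intervals, and let $F$ be the KL divergence from the outcome law to the nearest pairwise model. Fix a generic correlation matrix with $M\ge5$. Equiprobable intervals, as used in ParlayMarket, give $F=\Theta(1/(K\log^2K))$. Equally spaced strikes give $F=O((\log K)^4/K^8)$, and this order is optimal among all placements that are sufficiently fine near the money.

The upper bound also scales to large markets. If the smallest eigenvalue of the correlation matrix is bounded below, then $O(\varepsilon^{-1/4}\log(M/\varepsilon))$ strikes per score let one explicit pairwise state, with $O(M^2)$ parameters, price every parlay of every length within $\varepsilon$.

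## 1 Introduction

**Two models of one market.** The ParlayMarket mechanism of Rana, Nadkarni, Moshrefi and Viswanath [1] involves two probability models. Events resolve when Gaussian scores cross thresholds. The market maker represents those events by a pairwise exponential family, whose parameters it learns from trades.

**The misspecification problem.** These models disagree. The Gaussian log-density is pairwise, but hiding the position of each score within its interval creates higher-order interactions. The analysis in [1] acknowledges the resulting error floor without bounding it, and its loss estimates treat the limiting prices as exact. For binary events with a common correlation, the floor grows linearly in the number of events [2].

**The listing problem.** An exchange can list several strikes on one score, as sportsbooks do with alternate spreads and totals. Each new strike reveals more of the score, but also gives the pairwise model more outcomes to describe. The multinomial experiments in [1] choose strikes that make the outcomes equally likely. We treat their placement as a design problem.

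**Our contributions.** We prove the following rates for a fixed correlation matrix as $K\to\infty$.

| Placement of strikes | Floor $F$ |
|---|---|
| Equiprobable intervals | $\Theta\big(K^{-1}(\log K)^{-2}\big)$ |
| Quantiles of fixed positive continuous densities | $\Omega(K^{-4})$ |
| Equal spacing of order $\sqrt{\log K}/K$ | $\Theta\big(K^{-8}(\log K)^4\big)$ |
| Any placement sufficiently fine near the money | $\Omega\big(K^{-8}(\log K)^4\big)$ |

The lower bounds hold under a nondegeneracy condition. For $M\ge5$, it is satisfied by almost every correlation matrix and by every positive equicorrelation matrix, including those in the multinomial experiments of [1].

The upper bound for equal spacing holds for every positive definite correlation matrix and is explicit in $M$. When the smallest eigenvalue is bounded below, it shows that $O(\log M)$ strikes per score suffice to price all parlays to any fixed accuracy.

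**Paper overview.** Section 2 reviews related work and Section 3 defines the model. Section 4 analyzes two baseline placements. Section 5 presents the equally spaced design and its optimality, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Background and Related Work

**Combinatorial and parlay markets.** Hanson's logarithmic market scoring rule (LMSR) can represent any positive joint law [3], but its combinatorial prices are #P-hard to compute [4]. ParlayMarket restricts the belief state to a pairwise family. The later LOPMM [5] instead assumes that order flow concentrates on short parlays. These designs take the base events as given.

**Thresholded Gaussians and pairwise models.** Cox and Wermuth [6] compare the two families for binary data. Macke, Opper and Bethge [2] compute their asymptotic entropy gap in homogeneous populations. For ordered categories, Goodman [7] observed that simple association models closely fit discretized bivariate normals.

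The closest predecessor is Wang [8], who approximates tables of multivariate normal probabilities by log-linear models with only two-way interactions. Thus the approximation itself is classical. We know of no earlier sharp rate for it, lower bound over thresholds, or guarantee for all parlays in high dimension.

**Quantization and Gaussian comparison.** The variance adjustment $h^2/12$ below is Sheppard's correction [9]. Splitting a correlated discrete Gaussian into a continuous perturbation and independent rounding follows Peikert [10]. Logarithmic dependence on dimension for rectangle probabilities is familiar from high-dimensional central limit theorems [11]. Classical high-resolution quantization optimizes a fixed density of thresholds [12]. Proposition 2 shows that this approach misses the optimal rate here.

## 3 Model and Design Objectives

### 3.1 Market Setting

**Scores.** Fix a time before expiry and standardize the terminal scores, so that $Z\sim\mathcal N(0,\Sigma)$ for a positive definite correlation matrix $\Sigma$. Write $A=\Sigma^{-1}$, $s=\lambda_{\min}(\Sigma)$, and $\phi_\Sigma$ for the density.

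**Contracts.** A *ladder* partitions the range of each score into at most $K$ intervals of positive length, called *cells*. Their finite endpoints are the *strikes*. Let $X=X(Z)$ be the vector of cells containing the scores, and let $P$ be its law.

A *parlay* is an event $E=E_1\times\cdots\times E_M$, where $E_i$ is any set of cells of score $i$. This allows any number of legs, each of which can be an over, an under or a range.

**Belief states.** A law is *pairwise* if it has the form
$$Q(x)\propto\exp\Big(\sum_i\theta_i(x_i)+\sum_{i<j}W_{ij}(x_i,x_j)\Big).$$

### 3.2 Design Objectives

**Objective 1: Information aggregation.** The *floor* of a ladder is
$$F=\min_{Q\text{ pairwise}}\mathrm{KL}(P\|Q).$$
Since $P$ has full support, the minimum is attained by the unique pairwise law $Q^*$ with the same one- and two-score marginals as $P$ [13]. This is the moment-matched target of [1].

**Objective 2: Controlled loss on every parlay.** An informed trader who moves an LMSR quote from $Q(E)$ to $P(E)$ earns $b\,\mathrm{kl}(P(E)\|Q(E))$ in expectation. Here $b$ is the liquidity parameter and $\mathrm{kl}$ is the binary KL divergence. We want one pairwise state that makes this small for all $E$.

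### 3.3 Nondegeneracy

Call $\Sigma$ *nondegenerate* if each of the following linear systems has only the zero solution $d\in\mathbb R^M$:

- **(N1)** $A_{ij}A_{ik}d_i+A_{ij}A_{jk}d_j+A_{ik}A_{jk}d_k=0$ for all distinct $i,j,k$.
- **(N2)** $\sum_i d_iA_{ij}A_{ik}A_{il}A_{im}=0$ for all distinct $j,k,l,m$.

For $M\ge5$, this holds for every equicorrelation matrix with $\rho\in(0,1)$ and for almost every correlation matrix (Appendix A.2).

## 4 Baseline Designs for Strike Ladders

Suppose the cells of an outcome are narrow, with centers $c_i$ and squared widths $v_i$. Lemma 6 shows that the logarithm of its probability is a pairwise function plus
$$\Lambda_1=\frac1{24}\sum_i v_i\big((Ac)_i^2-A_{ii}\big)\tag{1}$$
and smaller terms. If $v_i$ varies with the cell of score $i$, then (1) contains three-way interactions. Both baselines suffer from this effect.

### 4.1 Equiprobable Ladders

**Theorem 1 (Equiprobable floor).** *Fix $\Sigma$, and suppose some row of $A$ has at least two nonzero off-diagonal entries. With strikes $\Phi^{-1}(k/K)$, $1\le k<K$, on every score,*
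$$F=\Theta\Big(\frac1{K\log^2K}\Big)\qquad(K\to\infty).$$

If no such row exists, the scores split into independent blocks of size at most two, and every ladder has $F=0$.

The rate comes from the outermost cells. They have probability $1/K$, yet leave the score with conditional variance of order $1/\log K$.

### 4.2 Fixed Strike Densities

A natural repair is to use a strike density with heavier tails. Its benefit is limited.

**Proposition 2 (Fixed densities).** *Fix a nondegenerate $\Sigma$ and distribution functions $H_i$ with positive continuous densities on $\mathbb R$. The ladders with strikes $H_i^{-1}(k/K)$ have $F=\Omega(K^{-4})$ as $K\to\infty$.*

## 5 Equally Spaced Ladders

### 5.1 Architecture

When all widths equal $h$, expression (1) is quadratic in $c$, so a pairwise model absorbs it completely. The remaining error in log-probability has order $h^4$, which suggests a KL error of order $h^8$.

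**Strikes.** For $K\ge2$, set
$$L=\log(MK),\qquad h=\frac{20\sqrt L}{K}.$$
Choose any offsets $|o_i|\le h/2$. On score $i$, list the strikes $o_i+(k-K/2)h$ for $1\le k<K$. The offset lets the ladder retain any one existing strike within $9\sqrt L$ standard deviations of the mean.

**Belief state.** Assign cell $k$ the value $c_i(k)=o_i+(k-\frac{K+1}2)h$, and define
$$Q(x)\propto\exp\Big(-\tfrac12\,c(x)^{\top}\big(\Sigma+\tfrac{h^2}{12}\mathrm{Id}\big)^{-1}c(x)\Big),\qquad x\in[K]^M.\tag{2}$$
This law is pairwise and has $O(M^2)$ parameters for every $K$.

### 5.2 Loss Bounds

**Theorem 3 (Eighth-order accuracy).** *There are absolute constants $C_0,C$ such that, for every $M$, every $\Sigma$ and every $K\ge2$ with $K\ge C_0L/\sqrt s$, the state (2) satisfies*
$$\text{(a)}\quad F\le\mathrm{KL}(P\|Q)\le\frac{CML^4}{s^4K^8},$$
$$\text{(b)}\quad\sup_{\text{parlays }E}\mathrm{kl}\big(P(E)\|Q(E)\big)\le\frac{CL^8}{s^4K^8}.$$

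Part (b), multiplied by $b$, bounds the expected loss on any informed trade made at this state. By Pinsker's inequality, all parlay prices are within $\varepsilon\le1/2$ of the truth for some
$$K=O\Big(s^{-1/2}\varepsilon^{-1/4}\log\frac M{s\varepsilon}\Big).$$

**Why errors do not accumulate across legs.** After conditioning on a common Gaussian component, the legs are independent. Apart from negligible tails, the model changes the logarithm of each leg's probability by a small *relative* amount. A parlay of conditional probability $a$ is therefore priced at $a^{1+t}$ with $|t|$ small, however many legs it has. The resulting divergence is at most $2t^2$, uniformly in $a$.

### 5.3 Information-theoretic Optimality

A lower bound must exclude coarse ladders. A ladder with no strikes, for example, has $F=0$. Call a ladder *$w_0$-fine* if every cell meeting $[-1,1]$ has width at most $w_0$. This requires only a fixed number of strikes and leaves all others unrestricted.

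**Theorem 4 (Optimality).** *For every nondegenerate $\Sigma$ there are $w_0,c>0$ such that every $w_0$-fine ladder with at most $K$ cells per score has*
$$F\ge c\,\frac{(\log K)^4}{K^8}.$$

This matches Theorem 3(a), including the logarithm. Three-way interactions force a good ladder to keep its central spacing out to a distance of order $\sqrt{\log K}$. That spacing is therefore at least of order $\sqrt{\log K}/K$. Four-way interactions then cost its eighth power.

**Corollary 5 (Number of strikes).** *Let $0<\varepsilon\le1/2$. If $s$ is bounded below, then $F\le\varepsilon$ is achievable with*
$$K=O\big((M/\varepsilon)^{1/8}\sqrt{\log(M/\varepsilon)}\big).$$
*If $\Sigma$ consists of $M/5$ independent blocks of five scores with common correlation $0.3$, this order is necessary among $w_0$-fine ladders, for an absolute constant $w_0$.*

## 6 Conclusion and Limitations

Under Gaussian scores, the accuracy of a pairwise parlay market depends strongly on what the exchange lists. For nondegenerate correlations, replacing equiprobable strikes by equally spaced ones changes the decay exponent of the floor from one to eight. No sufficiently fine ladder has a better order.

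These results concern what the belief state can represent at a fixed time. We do not prove that gradient updates find that state, and the spacing in score units must shrink as expiry approaches. Theorem 3(b) concerns the explicit state (2); for the moment-matched state we prove only (a). The constants are not optimized, and we report no experiments. The lower bounds concern $F$, so it remains open whether accurate prices for individual parlays require $K$ to grow with $M$.

## References

1. R. Rana, V. Nadkarni, N. Moshrefi, P. Viswanath. ParlayMarket: Automated market making for parlay-style joint contracts. AFT 2026. arXiv:2603.22596.
2. J. H. Macke, M. Opper, M. Bethge. An analytically tractable model of neural population activity in the presence of common input explains higher-order correlations and entropy. arXiv:1009.2855.
3. R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.
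4. Y. Chen, L. Fortnow, N. Lambert, D. Pennock, J. Wortman. Complexity of combinatorial market makers. EC 2008.
5. N. Moshrefi, R. Rana, P. Viswanath. LOPMM: A low-order parlay market maker. arXiv:2607.18299.
6. D. R. Cox, N. Wermuth. On some models for multivariate binary variables parallel in complexity with the multivariate Gaussian distribution. *Biometrika*, 2002.
7. L. A. Goodman. Association models and the bivariate normal for contingency tables with ordered categories. *Biometrika*, 1981.
8. Y. J. Wang. Multivariate normal integrals and contingency tables with ordered categories. *Psychometrika*, 1997.
9. W. F. Sheppard. On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. *Proc. London Math. Soc.*, 1898.
10. C. Peikert. An efficient and parallel Gaussian sampler for lattices. CRYPTO 2010.
11. V. Chernozhukov, D. Chetverikov, Y. Koike. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 2023.
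12. R. M. Gray, D. L. Neuhoff. Quantization. *IEEE Trans. Inform. Theory*, 1998.
13. M. J. Wainwright, M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

## A Mathematical Proofs

Constants may depend on $\Sigma$, and hence on $M$, except in A.4, where they are absolute.

### A.1 Common notation and lemmas

Let $r=\log(P/Q^*)$ and $\psi(t)=t-1+e^{-t}$. Since $\mathbb E_Pe^{-r}=1$ and $\psi(t)\ge\frac13\min(t^2,1)$,
$$F=\mathbb E_P\psi(r)\ge\frac13\int\min\big(r(X(z))^2,1\big)\,\phi_\Sigma(z)\,dz.\tag{3}$$

A *box* specifies a first and a second cell for each score, and has $2^M$ *corners*. Points $z,z'$ *span* the box formed by their cells. Write $\Delta c_i$ and $\Delta v_i$ for the changes in center and squared width between the two cells of score $i$.

Write $\Delta_{ijk}$ and $\Delta_{jklm}$ for mixed differences in distinct coordinates, with all other coordinates held at their first cells. These operators annihilate pairwise functions, so they take the same values on $\log P$ and on $r$.

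**Lemma 6 (Narrow cells).** *Suppose the cells of $x$ have centers $c_i$ and widths $w_i=\sqrt{v_i}$, and that $\omega=(1+|c|)\max_iw_i\le1$. Then*
$$\log P(x)=\log\phi_\Sigma(c)+\sum_i\log w_i+\Lambda,$$
*where $\Lambda=\Lambda_1+O(\omega^4)$ and, more precisely, $\Lambda=\Lambda_1+\Lambda_2+O(\omega^6)$. Here $\Lambda_1$ is given by (1), and*
$$\Lambda_2=-\frac1{2880}\sum_iv_i^2(Ac)_i^4+S(v,c)$$
*for a polynomial $S$ that is homogeneous of degree two in $v$ and has degree at most two in $c$.*

*Proof.* Let the $U_i$ be independent and uniform on $[-w_i/2,w_i/2]$. Put $\ell_1=-\langle Ac,U\rangle=O(\omega)$ and $\ell_2=-\frac12U^\top AU=O(\omega^2)$. Then $\Lambda$ is the value at $t=1$ of $\log\mathbb E\exp(t\ell_1+t^2\ell_2)$.

This function is even in $t$, and its $n$th derivative on $[-1,1]$ is $O(\omega^n)$ for $n\le6$. Its $t^2$ coefficient is $\mathbb E\ell_2+\frac12\mathrm{Var}\,\ell_1=\Lambda_1$. In terms of cumulants, its $t^4$ coefficient is
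$$\tfrac1{24}\kappa_4(\ell_1)+\tfrac12\kappa(\ell_1,\ell_1,\ell_2)+\tfrac12\mathrm{Var}\,\ell_2.$$
The last two terms form $S$, and $\kappa_4(U_i)=-v_i^2/120$. ∎

Since $v_i$ depends only on the cell of score $i$, taking differences in (1) gives $\Delta_{jklm}\Lambda_1=0$ and
$$12\,\Delta_{ijk}\Lambda_1=A_{ij}A_{ik}\,\Delta v_i\Delta c_j\Delta c_k+A_{ij}A_{jk}\,\Delta v_j\Delta c_i\Delta c_k+A_{ik}A_{jk}\,\Delta v_k\Delta c_i\Delta c_j.\tag{4}$$

For an interval $I$, define $V_I(y)=\mathrm{Var}(Z_1\mid Z_1\in I,\ (Z_2,\dots,Z_M)=y)$.

**Lemma 7 (One score with wide cells).** *Let $T\ge1$. Consider a box whose first and second cells for score 1, $I'$ and $I$, both meet $[-T,T]$. Suppose all its other cells have width at most $w\le1$ and center in $[-T,T]$. Then*
$$\Delta_{123}\log P=A_{12}A_{13}\iint(V_I-V_{I'})\,dy_2\,dy_3+O(w^2T^2).$$
*The integrals run from the first to the second centers of scores 2 and 3, with the remaining $y_l$ at their first centers. Moreover, $V_I\ge c\min(|I|,1/T)^2$ on $[-T,T]^{M-1}$.*

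*Proof.* Let $\Gamma_I(y)=\log\int_I\phi_\Sigma(u,y)\,du$. Differentiation gives
$$\partial_j\partial_k\Gamma_I=-A_{jk}+A_{1j}A_{1k}V_I.$$
Truncating a normal law to an interval does not increase its variance, so this Hessian is bounded. For $|y|=O(T)$, the truncated conditional law has mode and mean $O(T)$, and hence $|\nabla\Gamma_I|=O(T)$.

The other cells are symmetric about their centers. The logarithm of the average of $e^{\Gamma_I}$ over them is therefore its central value plus $O(w^2T^2)$. The same holds for $I'$. Taking differences proves the formula.

For the last claim, the conditional density is within a constant factor of its maximum on an interval of length $\frac12\min(|I|,1/T)$ next to its mode. Its maximum is thus at most $C/\min(|I|,1/T)$. A density bounded by $D$ has variance at least $1/(12D^2)$. ∎

**Lemma 8 (Rigidity).** *Fix a nondegenerate $\Sigma$ and disjoint compact intervals $J,J'$. There are $w_1,C>0$ with the following property. Suppose the box spanned by $z\in J^M$ and $z'\in(J')^M$ has all widths at most $w_1$, and $|r|\le\nu\le1$ at its corners. If $\bar v$ is its largest squared width, then*
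$$\bar v^2\le C\nu,\qquad\max_i|\Delta v_i|\le C\nu.$$

*Proof.* For small $w_1$, all $|\Delta c_i|$ are bounded above and away from zero. Lemma 6 gives $\Delta_{ijk}\Lambda_1=O(\nu+\bar v^2)$ for every triple. Divide (4) by $\Delta c_i\Delta c_j\Delta c_k$, and apply the injectivity in (N1) to $d_i=\Delta v_i/\Delta c_i$. This yields
$$\max_i|\Delta v_i|=O(\nu+\bar v^2).\tag{5}$$

Next take fourth differences, which annihilate $\Lambda_1$. In $\Lambda_2$, replace the squared widths at every corner by those of the first cells, denoted $v_i$. By (5), the error is $O(\nu+\bar v^3)$. The fourth differences now annihilate $S$ too, leaving
$$\frac{\Delta c_j\Delta c_k\Delta c_l\Delta c_m}{120}\sum_iv_i^2A_{ij}A_{ik}A_{il}A_{im}=O(\nu+\bar v^3).$$
By (N2), $\max_iv_i^2=O(\nu+\bar v^3)$. By (5), the same bound holds for $\bar v^2$. For small $w_1$, the term $\bar v^3$ can be absorbed on the left. Substituting the result in (5) finishes the proof. ∎

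### A.2 Proof for Section 3.3

For equicorrelation $\rho\in(0,1)$, the matrix $A$ is proportional to one with diagonal entries $1$ and off-diagonal entries $-a$, where
$$0<a=\frac\rho{1+(M-2)\rho}<\frac1{M-1}.$$
System (N1) says that every three entries of $d$ sum to zero, which forces $d=0$.

System (N2) says that $-a^3\sum_{i\in D}d_i+a^4\sum_{i\notin D}d_i=0$ for every four-element set $D$. Since $M\ge5$, exchanging one element of $D$ shows that all $d_i$ are equal. They vanish because $(M-4)a\ne4$.

Each system thus has a maximal minor that is a nonzero rational function of the correlations. Such a function vanishes only on a null set. ∎

### A.3 Proofs for Section 4

Take $K$ large and put $\tau=\Phi^{-1}(1-1/K)\sim\sqrt{2\log K}$.

**Proof of Theorem 1, lower bound.** Relabel so that $A_{12}A_{13}\ne0$. Let $I=(\tau,\infty)$ be the last cell of score 1, and let $I'$ be the cell before it. The normal hazard rate near $\tau$ is $(1+o(1))\tau$, so $\tau|I'|\to\log2$.

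Let $y^0=(\tau\Sigma_{l1})_{l\ge2}$. Three facts hold uniformly for $y\in y^0+[-1,4]^{M-1}$.

1. The integrals of $\phi_\Sigma(\cdot,y)$ over $I$ and $I'$ are at least $c/K$. Indeed, for $|Z_1-\tau|\le1$, the point $y$ is at bounded distance from the conditional mean of the other scores.
2. The cell containing $y_l$ has width at most $K^{-(1-\Sigma_{l1}^2)+o(1)}\le K^{-\gamma}$, for some $\gamma>0$.
3. $\tau^2V_I(y)\to1$. Indeed, $(A(\tau,y))_1=\tau+O(1)$. The conditional density of $\tau(Z_1-\tau)$ is therefore proportional to $\exp(-(1+o(1))u-A_{11}u^2/(2\tau^2))$ on $u>0$.

Since $V_{I'}\le|I'|^2/4$, we obtain $V_I-V_{I'}\ge c/\tau^2$.

Choose $y$ and $y'$ independently and uniformly from $y^0+[0,1]^{M-1}$ and $y^0+[2,3]^{M-1}$. Together with $I'$ and $I$, their cells form a box. By (3) and fact 1, the expected sum of $\min(r^2,1)$ over its corners is at most $CKF$.

For every such box, Lemma 7 gives $|\Delta_{123}r|\ge c/\tau^2$. Some corner therefore has $\min(r^2,1)\ge c'/\tau^4$. Hence $F=\Omega(1/(K\tau^4))$. ∎

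**Proof of Theorem 1, upper bound.** Fix an outcome $x$. Let $m_i$ be the mean of a standard normal restricted to cell $x_i$. Let the $U_i$ be independent, with those restricted laws centered at their means. Let $w_i$ be the cell width, with the convention $w_i=1/\tau$ for unbounded cells. Then $w_i\le1$ and $\mathbb EU_i^2\le Cw_i^2$.

Put $B=A-\mathrm{Id}$ and $t=-Bm$. Factoring the standard normal densities out of $\phi_\Sigma$ gives
$$P(x)\propto e^{-m^\top Bm/2}\,e^{r_0(x)},\qquad r_0(x)=\log\mathbb E\,e^{\langle t,U\rangle-U^\top BU/2}.$$
Thus $Pe^{-r_0}$ is proportional to a pairwise law, and
$$F\le\mathbb E_Pr_0+\log\mathbb E_Pe^{-r_0}\le\mathbb E_P\psi(r_0).$$
Jensen's inequality gives $r_0\ge-C\sum_iw_i^2$. In particular $r_0$ is bounded below, so $F\le C\,\mathbb E_Pr_0^2$.

Let $\lambda=\lambda_{\min}(A)\in(0,1]$ and $g_i=t_iU_i+(1-\lambda)U_i^2/2$. Then $r_0\le\sum_i\log\mathbb Ee^{g_i}$. We claim that
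$$\log\mathbb Ee^{g_i}\le Cw_i^2(1+t_i^4).$$
For bounded cells this follows from Hoeffding's lemma. For an unbounded cell, the overshoot $u\ge0$ beyond the strike has density at most $C\tau e^{-\tau u-u^2/2}$, and $U_i^2\le u^2+\tau^{-2}$. There are two cases.

- If $|t_i|\le\tau/2$, integrate $e^g\le1+g+g^2e^{|g|}$ to get $\mathbb Ee^{g_i}\le1+C(1+t_i^2)/\tau^2$.
- If $|t_i|>\tau/2$, use $|t_i|u-\lambda u^2/2\le t_i^2/(2\lambda)$ to get $\log\mathbb Ee^{g_i}\le Ct_i^2\le4Ct_i^4/\tau^2$.

This proves the claim. Consequently $F\le C\sum_i\mathbb E_P[w_i^4(1+t_i^8)]$.

Now evaluate at $x=X(Z)$ and write $t_i=-(BZ)_i+(B(Z-m))_i$. The variable $(BZ)_i$ is independent of $Z_i$, because $(B\Sigma)_{ii}=0$. Also,
$$|Z_j-m_j|\le1+(|Z_j|-\tau)_+\le1+(|Z_i|-\tau)_++|Z_j-\Sigma_{ij}Z_i|.$$
The last term is independent of $Z_i$, and the overshoot has bounded moments given $X_i$. Hence $\mathbb E[t_i^8\mid X_i]\le C$.

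Finally, $\phi(\Phi^{-1}(p))\ge cp\sqrt{\log(1/p)}$ for $p\le1/2$. The $n$th bounded cell from either end, for $n<K/2$, therefore has width at most $C/(n\sqrt{\log(K/n)})$. Thus
$$F\le\frac CK\Big(\frac1{\tau^4}+\sum_{1\le n<K/2}\frac1{n^4\log^2(K/n)}\Big)=O\Big(\frac1{K\log^2K}\Big),$$
as one sees by splitting the sum at $\sqrt K$. ∎

**Proof of Proposition 2.** A probability density on $\mathbb R$ is not constant. Choose compact intervals $J,J'$ of positive length with $\max_JH_1'<\min_{J'}H_1'$. Uniformly on compact sets, the cell of score $i$ at a point $u$ has width $(1+o(1))/(KH_i'(u))$. Every box spanned by $z\in J^M$ and $z'\in(J')^M$ therefore has $|\Delta v_1|\ge c/K^2$.

Averaging over $z,z'$ and using (3) gives such a box with $\min(r^2,1)\le CF$ at every corner. If $CF\ge1$, we are done. Otherwise Lemma 8 gives $c/K^2\le C'\sqrt F$. ∎

### A.4 Proof of Theorem 3

Put $\delta=h/\sqrt s$ and $\eta=e^{-40L}$. Choosing $C_0$ large makes $K$ as large, and $\delta^2L$ as small, as we need. We also have $\delta\ge1/K$ and $L/s\le K^2$.

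**One-dimensional comparison.** Write $Z=Y+\sqrt s\,G$, where $Y\sim\mathcal N(0,\Sigma-s\,\mathrm{Id})$ and $G$ is an independent standard Gaussian vector. Extend $c_i(k)$ to all $k\in\mathbb Z$. Given $Y$, put $u=(c_i(k)-Y_i)/\sqrt s$ and
$$p_i(k)=\int_{u-\delta/2}^{u+\delta/2}\phi,\qquad q_i(k)=\delta\,\phi_{1+\delta^2/12}(u),$$
where the subscript on $\phi$ is the variance. We claim that
$$|\log(p_i(k)/q_i(k))|\le C\delta^4(1+u^4).\tag{6}$$

Compare both $p_i(k)$ and $q_i(k)$ with $\delta\phi(u)$. If $\delta(1+|u|)\le1$, both log-ratios equal $\delta^2(u^2-1)/24+O(\delta^4(1+u^4))$, by Lemma 6 in dimension one and by direct expansion. Otherwise both are $O(\delta^2(1+u^2))$, which is then $O(\delta^4(1+u^4))$. This proves (6).

Poisson summation gives, uniformly in $Y$,
$$\sum_{k\in\mathbb Z}q_i(k)=1+O(e^{-2\pi^2/\delta^2})=1+O(\eta).$$
Call $k$ *interior* if $2\le k\le K-1$. The other indices have $|c_i(k)|\ge9\sqrt L+h$. By Gaussian tail bounds, their expected total mass under either $p_i$ or $q_i$ is $O(\eta)$.

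Gaussian convolution gives
$$\mathbb E\prod_iq_i(x_i)=h^M\phi_{\Sigma+h^2\mathrm{Id}/12}(c(x)).$$
Thus $Q$ is this measure restricted to $[K]^M$ and divided by a constant $N=1+O(M\eta)$. Likewise $P=\mathbb E\bigotimes_i\hat p_i$, where $\hat p_i$ merges the two tails of $p_i$ into cells $1$ and $K$.

**Part (a).** The log-sum inequality gives
$$\mathrm{KL}(P\|Q)\le\log N+\sum_i\mathbb E\sum_{k=1}^K\hat p_i(k)\log\frac{\hat p_i(k)}{q_i(k)}.$$
On interior cells, use
$$p\log(p/q)\le p-q+\tfrac12(p+q)\log^2(p/q).$$
The eighth moments of $u$ under $p_i$ and $q_i$ are bounded. By (6), these cells contribute $O(\eta+\delta^8)$ per score.

On an end cell, $\log(\hat p_i/q_i)\le\log(1/q_i)\le CK^2(L+Y_i^2)$. By Cauchy–Schwarz, the end cells contribute $O(K^2L\sqrt\eta)=O(K^{-8})$ per score. The total is $O(M\delta^8)$, which proves (a).

**Part (b): truncated laws.** Given $Y$, restrict $p_i$ and $q_i$ to $|u|\le10\sqrt L$ and normalize them, obtaining $p_i'$ and $q_i'$. Each restriction discards mass $O(\eta)$. Define laws on $\mathbb Z^M$ by
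$$P'=\mathbb E\bigotimes_ip_i',\qquad Q'=\mathbb E\bigotimes_iq_i'.$$
With $\zeta=e^{-12L}$, both $\|P-P'\|_1$ and $\|Q-Q'\|_1$ are $O(M\eta)\le\zeta^3$. By (6), on their common support,
$$|\log(p_i'/q_i')|\le\epsilon:=C\delta^4L^2,$$
and $\epsilon$ is small.

Fix a parlay $E$, and put $\alpha_i=p_i'(E_i)$ and $\beta_i=q_i'(E_i)$. These vanish together. When they are positive,
$$|\log(\alpha_i/\beta_i)|\le C\epsilon\log(1/\alpha_i).\tag{7}$$
For $\alpha_i\le1/2$, this follows from $|\log(\alpha_i/\beta_i)|\le\epsilon$. For $\alpha_i>1/2$, comparing the complements gives $|\alpha_i-\beta_i|\le2\epsilon(1-\alpha_i)$, which again implies (7).

Let $a=\prod_i\alpha_i$. Summing (7) shows that $\prod_i\beta_i=a^{1+t}$ for some $|t|\le C\epsilon\le1/2$. If $a\in\{0,1\}$, the two products agree. Otherwise write $a=e^{-\ell}$. The function $f(t)=\mathrm{kl}(a\|a^{1+t})$ has $f(0)=f'(0)=0$, and for $|t|\le1/2$,
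$$f''(t)=\frac{(1-a)\ell^2}{4\sinh^2((1+t)\ell/2)}\le\frac1{(1+t)^2}\le4.$$
So $f(t)\le2t^2$. Averaging over $Y$ and using joint convexity gives
$$\mathrm{kl}(P'(E)\|Q'(E))\le C\epsilon^2.\tag{8}$$

**Part (b): removing the truncation.** Let $D$ be $E$ or its complement. Write $\pi,\kappa,\pi',\kappa'$ for its probabilities under $P,Q,P',Q'$. Since $a^{1+t}\ge a^2$ and $1-a^{1+t}\ge(1-a)/2$, Jensen's inequality gives $\kappa'\ge(\pi')^2/2$.

If $\pi'\ge\zeta$, all four probabilities are at least $\zeta^2/4$. In that range the gradient of $\pi\log(\pi/\kappa)$ is $O(\zeta^{-2})$. Its primed and unprimed values therefore differ by $O(\zeta)$.

If $\pi'<\zeta$, use the bound $\log(1/\min_xQ(x))\le CML/s\le CMK^2$, which follows from (2). Then
$$\pi\log(\pi/\kappa)\le C\zeta MK^2,\qquad\pi'\log(\pi'/\kappa')\ge\pi'\log\pi'\ge-12L\zeta.$$

In both cases the unprimed term exceeds the primed term by at most $O(K^{-8})$. Together with (8), this gives $\mathrm{kl}(P(E)\|Q(E))=O(\delta^8L^4)$, which proves (b). ∎

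### A.5 Proofs for Section 5.3

**Proof of Theorem 4.** Fineness forces $K\ge2/w_0$, so choosing $w_0$ small makes $K$ large. We may assume $F\le K^{-7}$, since otherwise the conclusion holds. Applying (N1) to the first unit vector lets us relabel so that $A_{12}A_{13}\ne0$.

Choose $\gamma>0$ small enough that, with $R=\gamma\sqrt{\log K}$, we have $\phi_\Sigma\ge1/K$ on $[-R,R]\times[-1,1]^{M-1}$. Some cell $I$ of score 1 satisfies
$$|I\cap[-R,R]|\ge2R/K.\tag{9}$$

Choose $z\in[-1,-\frac12]^M$ and $z'\in[\frac12,1]^M$ independently and uniformly. Let $\mathcal B$ be the box they span. Obtain $\mathcal B'$ from it by replacing the second cell of score 1 with $I$.

By (3) and (9), the expected sum of $\min(r^2,1)$ over the corners is $O(F)$ for $\mathcal B$ and $O(K^2F)$ for $\mathcal B'$. We can therefore fix $z,z'$ such that
$$|r|\le C\sqrt F\ \text{ on }\mathcal B,\qquad|r|\le CK\sqrt F\le CK^{-5/2}\ \text{ on }\mathcal B'.$$
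In particular, $\Delta_{123}\log P=O(K^{-5/2})$ on $\mathcal B'$. On $\mathcal B$, Lemma 8 gives
$$\bar v\le CF^{1/4}\le CK^{-7/4},\qquad\max_i|\Delta v_i|\le CK^{-7/2}.\tag{10}$$

Suppose $|I|\ge K^{-3/4}$. The first cell of score 1 has conditional variance at most $\bar v$. Applying Lemma 7 to $\mathcal B'$ with $T=R+2$ gives
$$|\Delta_{123}\log P|\ge cK^{-3/2}-O(K^{-7/4}\log K).$$
This is a contradiction for large $K$.

Hence $|I|<K^{-3/4}$, and Lemma 6 applies on $\mathcal B'$ with $\omega^4=O(K^{-3}\log^2K)$. It follows that $\Delta_{123}\Lambda_1=O(K^{-5/2})$ there. By (10), the terms of (4) containing $\Delta v_2$ and $\Delta v_3$ are $O(RK^{-7/2})$. The coefficient of $\Delta v_1$ is bounded away from zero, so
$$|I|^2\le\bar v+O(K^{-5/2}).$$
Combining this with (9) and (10) gives
$$\frac{4\gamma^2\log K}{K^2}\le CF^{1/4}+O(K^{-5/2}).$$
For large $K$, this implies $F\ge c(\log K)^4/K^8$. ∎

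**Proof of Corollary 5.** For sufficiency, take $K$ to be a large constant multiple of the stated order in Theorem 3(a).

For necessity, note that the product of the blocks' moment-matched laws is pairwise and matches every two-score marginal of $P$. It therefore equals $Q^*$, so floors add over independent blocks. Applying Theorem 4 to each block gives $F\ge cM(\log K)^4/K^8$. Solving $F\le\varepsilon$ for $K$ proves the claim. ∎
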